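\documentclass[pre,aps,onecolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\ketbra}[1]{\lvert #1 \rangle\langle #1 \rvert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pmin}{\pi_{\min}}

\begin{document}

\title{The optimal quantum advantage in the equilibrium payoff of winner-take-all games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum resources are known to raise the equilibrium payoff of some competitive games. We determine how large the improvement can be when $n\ge2$ players, each asked one of $k\ge2$ questions uniformly and independently, compete for a unit prize that is either awarded in full or withheld. For every $\varepsilon>0$ we construct a finite winner-take-all game in which a quantum Nash equilibrium always produces a winner, while every classical correlated equilibrium produces one with probability at most $k^{-n}+\varepsilon$. The constant $k^{-n}$ is optimal. For $(n,k)\ne(2,2)$ we obtain the same bound for every equilibrium that admits a local hidden variable model. If the size of the prize may vary, the ratio of quantum to correlated-equilibrium payoffs is unbounded already for two players with two questions each, two answers each, and nonnegative payoffs.
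\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a competitive game a good joint strategy is of use only if no player wishes to abandon it. Early proposals for improving equilibria by quantum means~\cite{Eisert1999} were criticized for altering the game itself~\cite{vanEnk2002}. The objection is avoided when the questions, answers and payoffs stay classical and only the players' shared resource is quantum~\cite{LaMura2005}. In this setting Hill, Flitney and Menicucci~\cite{Hill2010} combined the four-player minority game with a cooperative counterpart. Their quantum equilibrium pays each player the largest symmetric amount, $\frac14$, and their classical bound is $\frac7{32}$. Further examples were given in Refs.~\cite{Brunner2013,Pappa2015,Abbott2024}.

Auletta \emph{et al.}~\cite{Auletta2021} asked how large such a separation can be. For cooperative games the ratio of quantum to classical payoffs can grow with the size of the game~\cite{Buhrman2012}, although for two players it is at most of the order of the number of questions, of the number of answers, and of the dimension of the state~\cite{Palazuelos2016}. For games with conflicting interests, Groisman \emph{et al.}~\cite{Groisman2020} obtained a ratio $1/\varepsilon$ using $O(\log(1/\varepsilon))$ players, and an unbounded difference using large negative payoffs. Recently Wang, Scarpa and Winter~\cite{Wang2026} showed that separable states can also help. From a pseudo-telepathy game of classical value $\beta$ they build a game with quantum equilibrium payoff $1$ and average classical equilibrium payoff at most $\beta+\varepsilon$, using penalties that grow as $\varepsilon\to0$.

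In this paper we find the optimal separation for the class of games to which that of Ref.~\cite{Hill2010} belongs. All our games are finite, with payoffs that are nonnegative and sum to at most $1$. In a \emph{prize game} they always sum to $0$ or $1$. A prize game is \emph{winner-take-all} if the prize is never shared. We write $W$ for the total expected payoff, so that $W=1$ is maximal and Pareto optimal. There are $n\ge2$ players with $k\ge2$ questions each. The list of questions is drawn from a distribution $\pi$ whose smallest nonzero probability is $\pmin$. We prove the following for every $\varepsilon>0$; the notions of equilibrium are made precise in Section~\ref{sec:def}.

\begin{enumerate}
\item \textbf{Classical equilibria can be held to essentially one question list.} Let $(n,k)\neq(2,2)$, and let $\pi$ give each of the $k^n$ lists a positive rational probability. There is a winner-take-all game with a quantum Nash equilibrium having $W=1$, in which no local hidden variable strategy has $W=1$ and every equilibrium admitting a local hidden variable model has
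\[
W\le\pmin+\varepsilon .
\]
If $\pi$ is uniform, the quantum equilibrium pays each player $1/n$.

\item \textbf{One qubit suffices against correlated equilibria.} For all $n,k\ge2$ and uniform $\pi$, there is a winner-take-all game in which every correlated equilibrium has $W\le k^{-n}+\varepsilon$, while a quantum Nash equilibrium pays each player $1/n$. It uses classical correlations and a single unentangled qubit.

\item \textbf{These bounds are optimal.} Every game in which some strategy has $W>0$ has a correlated equilibrium with $W>0$. If it is a prize game, it has one with $W\ge\pmin$.

\item \textbf{With a prize of variable size the ratio is unbounded in games of fixed size.} Let the payoffs sum to any number in $[0,1]$.
(a)~The classical equilibrium bounds in points (1) and (2) can then be replaced by $W\le\varepsilon$, with at most $4n+2$ answers per question.
(b)~There is a two-player game with two questions and two answers each, and uniform $\pi$, whose only correlated equilibrium has $W\le\varepsilon$, while a quantum Nash equilibrium using one unentangled qubit pays each player at least $(1-\varepsilon)/2$.
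\end{enumerate}

For uniform questions, the supremum over prize games of the ratio between the best quantum and the best classical equilibrium payoff is therefore exactly $k^n$. For four players with two questions each, the average classical equilibrium payoff can be brought arbitrarily close to $\frac1{64}$ while the quantum payoff stays at $\frac14$. In points (1) and (2) the number of answers depends on $\varepsilon$, but $4n+2$ answers suffice if the prize may be shared, as it is in Ref.~\cite{Hill2010}.

\section{Definition of the game}\label{sec:def}

The players receive their resources and are then isolated. A referee draws a question list, asks each player her own question, and pays according to the list and the answers. A \emph{quantum Nash equilibrium} consists of a shared state, possibly including classical registers, and a positive-operator-valued measurement (POVM) for each player and question, such that no player gains by changing her POVMs.

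We call a pair $v=(i,q)$, consisting of a player and one of her questions, a \emph{position}. A list thus contains one position of each player. A local hidden variable model is a probability distribution, independent of the questions, over \emph{tables} $s$ that assign an answer $s(v)$ to every position. The entries belonging to one player form her \emph{row}. The distribution is a \emph{correlated equilibrium} if no player gains by replacing her row with a function of that row. It is a \emph{local equilibrium} if no player gains by replacing an entry $s(v)$ with a function of $s(v)$ alone. These are the strategic-form and agent-form notions of Ref.~\cite{Forges1993}. A player's expected payoff is a sum over her positions, so it does not matter whether she changes one entry or several.

Every correlated equilibrium is local. Moreover, any equilibrium whose statistics admit a local hidden variable model has the same payoffs as a local equilibrium, whatever device produces it. This is because a player can always apply a function to her answer before reporting it, and the effect of doing so depends only on the statistics.

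The game is built on a \emph{ring}. This is a cyclic ordering $v_1,\dots,v_r$ of all $r=nk$ positions, together with distinct lists $t_1,\dots,t_r$ such that $t_j$ contains $v_{j-1}$ and $v_j$. Indices are taken modulo $r$, so $v_0=v_r$. To obtain a ring, begin with the cyclic sequence
\[
(1,1),\,(2,1),\,(1,2),\,(2,2),\,\dots,\,(1,k),\,(2,k),
\]
and call its first three terms $v_0,v_1,v_2$. Apart from the two gaps between these terms there are $2k-2\ge k$ gaps. If $n\ge3$, insert $(3,q),\dots,(n,q)$ in the $q$th of them, for $q=1,\dots,k$. Neighbouring positions now belong to different players, so each neighbouring pair lies in $k^{n-2}\ge n-1$ lists. A list has $n<r$ positions and hence contains at most $n-1$ neighbouring pairs. Any $m$ pairs therefore meet at least $m$ lists, and Hall's marriage theorem supplies distinct $t_j$. By relabelling each player's questions we arrange that $\pi(t_r)=\pmin$. Lists outside the ring are called \emph{spare}.

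We also need a \emph{test}. It gives each position a set of at most four \emph{labels} and specifies, for each list, which combinations of labels are accepted. Section~\ref{sec:strategy} recalls tests with the following two properties.
\begin{itemize}
\item[(Q)] Some quantum strategy produces accepted labels with certainty on every list.
\item[(C)] No fixed assignment of labels to all positions is accepted on every list.
\end{itemize}

A player answers by choosing to \emph{play}, to \emph{challenge}, or to \emph{fold}. If she plays, she also announces a label and the name of one of the $n$ players. This makes at most $4n+2$ answers. A list \emph{fails} if all of its positions play and either their names are not all equal or their labels are not accepted. A list that fails pays nothing.

On a spare list that does not fail, player $i$ receives $1$ if all the other players play and name $i$, and receives $0$ otherwise. Two players cannot both qualify, since everyone would then be playing with names that disagree.

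On a ring list $t_j$ that does not fail, only the owners of $v_{j-1}$ and $v_j$ can be paid. Their payoffs, in that order, are
\begin{equation}\label{eq:table}
\begin{array}{l|ccc}
 & v_j\text{ plays} & v_j\text{ challenges} & v_j\text{ folds}\\ \hline
v_{j-1}\text{ plays} & (0,1) & (0,1) & (0,0)\\
v_{j-1}\text{ challenges} & (0,0) & (1-f_j,\,f_j) & (0,0)\\
v_{j-1}\text{ folds} & (0,0) & (1,0) & (0,0)
\end{array}
\end{equation}
The \emph{fines} $f_j\in[0,\frac12]$ depend on a rational parameter $0<\delta<\frac18$:
\begin{equation}\label{eq:fines}
f_j=\frac{\pmin}{\pi(t_j)}\,w_j,\qquad w_1=0,\quad w_2=\dots=w_{r-1}=\tfrac12,\quad w_r=\delta .
\end{equation}
This defines a prize game with rational payoffs.

\section{Analysis of the game}\label{sec:analysis}

A challenge always pays at least as much as playing does. A player will therefore play only if she is sure that the test will be passed, and classical resources cannot give this assurance to everyone. Once playing has broken down, a challenge at $v_j$ serves only to collect the fine $f_j$, at the risk of paying $f_{j+1}$. Position $v_1$ has nothing to collect, and challenging unravels around the ring until essentially only $t_r$ pays out. Sections~\ref{sec:lhv} and~\ref{sec:classical} turn this outline into a proof.

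First we show that the sharing in Eq.~\eqref{eq:table} can be removed, using the jointly controlled lotteries of Aumann, Maschler and Stearns~\cite{Aumann1995}. Take a prize game whose payoffs $u_i$ are all multiples of $1/D$. Require each player to append a number $m_i\in\mathbb Z_D$ to her answer. Whenever the original game awards the prize, divide $\mathbb Z_D$ into consecutive blocks of sizes $Du_1,\dots,Du_n$, and give the whole prize to the player whose block contains $\sum_i m_i$. The new game is winner-take-all, and the appended numbers have no effect on $W$.

If any one $m_i$ is uniform and independent of everything else, all expected payoffs equal those of the original game. A quantum equilibrium thus remains one, with the same payoffs, when every player appends a private uniform number.

Now take a local or correlated equilibrium of the new game, with expected payoffs $U_i'$. Let $U_i$ be the payoffs obtained in the original game by deleting the numbers. Player $i$ can secure $U_i$ by redrawing her numbers, so $U_i'\ge U_i$. The totals agree, and hence $U_i'=U_i$. A profitable deviation in the original game, combined with redrawn numbers, would then be profitable in the new game. Deleting the numbers therefore leaves an equilibrium of the same kind with the same $W$. It is consequently enough to prove points (1) and (2) for prize games with rational payoffs.

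\section{Bounds on expected payoff regardless of the game}\label{sec:general}

Before studying our game further we prove point (3). The argument conditions a perturbed equilibrium on a possibly rare event, an idea familiar from the theory of absorbing games~\cite{Solan2002}.

Let $U_i(s)\in[0,1]$ be the payoff of player $i$ from the table $s$, averaged over the lists. Let $S$ be the set of tables with $\sum_iU_i(s)>0$, which is nonempty by assumption. Fix $0<\eta<1$, and consider the game in which each player chooses a row and then, independently with probability $\eta$, has it replaced by a uniformly random row. This finite game has a mixed Nash equilibrium~\cite{Nash1951}. The resulting distribution $\mu$ on tables is a product distribution of full support, in which each player uses a best response to the others with probability at least $1-\eta$.

If $B_i$ is the best-response payoff of player $i$, nonnegativity gives $\mathbb E_\mu U_i\ge(1-\eta)B_i$. Take any function that player $i$ might apply to her row, and let $\Delta(s)$ be her gain from it at the table $s$. Since $\mu$ is a product distribution,
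\begin{equation}
\mathbb E_\mu\Delta\le B_i-\mathbb E_\mu U_i\le\frac{\eta}{1-\eta}\,\mathbb E_\mu U_i\le\frac{\eta}{1-\eta}\,\mu(S).
\end{equation}
Outside $S$ she has nothing to lose, so $\Delta\ge0$ there. Hence
\begin{equation}
\mathbb E_\mu[\Delta\mid S]\le\frac{\eta}{1-\eta}.
\end{equation}
Any limit point of the distributions $\mu(\,\cdot\mid S)$ as $\eta\to0$ is therefore a correlated equilibrium supported on $S$, and it has $W>0$. In a prize game every table in $S$ wins the full prize on at least one list of positive probability, so $W\ge\pmin$. This proves point (3).

Competition is needed in order to approach this limit. Suppose that $\pi$ is uniform and some quantum strategy has $W=1$. Fix questions for players $2,\dots,n$, together with answers that they give with positive probability. That probability does not depend on the question put to player~1, so for each of her $k$ questions she has an answer that makes the total payoff $1$. Some table thus has $W\ge k^{1-n}$. If all players have the same payoff function, the best table is an equilibrium, and the ratio is at most $k^{n-1}$. The same argument shows that a bound of $k^{-n}+\varepsilon$ must, for small $\varepsilon$, be restricted to equilibria.

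\section{Quantum strategy}\label{sec:strategy}

Standard pseudo-telepathy games~\cite{Brassard2005} provide tests with properties (Q) and (C). Below, positions that are not mentioned have a single label, and lists that are not mentioned accept everything.

For $n\ge3$ we use the GHZ game. Players 1, 2 and 3 have labels $\pm1$ on questions 1 and 2. The product of their labels must be $+1$ when their questions are $111$, and $-1$ when their questions are $122$, $212$ or $221$. They achieve this by measuring $X$ for question 1 and $Y$ for question 2 on $(\ket{000}+\ket{111})/\sqrt2$. For fixed labels, multiplying the four conditions would give $1=-1$.

For $n=2$ and $k\ge3$ we use the magic square. On questions $1,2,3$, player~1 fills the corresponding row of a $3\times3$ array with signs of product $+1$, and player~2 fills the corresponding column with signs of product $-1$. Each has four labels, and they must agree on the common entry. Two Bell pairs allow this with certainty~\cite{Brassard2005}. Fixed labels would give an array whose entries multiply to both $+1$ and $-1$.

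In the quantum strategy the players share the state for the test and one uniformly random name. Everyone plays, announcing the measured label and the shared name. No list fails. Each ring list $t_j$ is won by the owner of $v_j$ and each spare list by the named player, so $W=1$. For uniform $\pi$ every player receives
\begin{equation}
\frac1{k^n}\left(k+\frac{k^n-nk}{n}\right)=\frac1n .
\end{equation}

\section{Proof of Nash equilibrium}\label{sec:nash}

Let one player use arbitrary POVMs while the others follow the strategy. On a ring list $t_j$ she receives at most $1$ if she owns $v_j$. If she does not own $v_j$, then $v_j$ plays, and by the first column of Eq.~\eqref{eq:table} she receives nothing. On a spare list she receives at most $1$ if the shared name is hers, and nothing otherwise. Following the strategy attains all of these bounds at once. It is therefore a Nash equilibrium.

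\section{Local hidden variable model}\label{sec:lhv}

We first check that no table, and hence no local hidden variable strategy, has $W=1$. If every ring list pays, then no position folds, and $v_j$ plays only if $v_{j-1}$ does. So either all positions play or all challenge. In the first case some list fails, by (C). In the second the spare lists pay nothing, and spare lists exist because $k^n>nk$ for $(n,k)\ne(2,2)$.

Now fix a local equilibrium. Let $P_j$, $C_j$ and $F_j$ be the events that the table tells $v_j$ to play, challenge and fold. Let $A$ be the event that all $r$ positions play. Until Eq.~\eqref{eq:master} we make no further use of (C).

Suppose that the owner of $v_j$ challenges whenever she is told to play there. On $P_j$ her payoffs change as follows.
\begin{itemize}
\item On $t_j$ she gains $1$ if the list had failed, gains $f_j$ if $v_{j-1}$ challenges, and is otherwise unaffected.
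\item On $t_{j+1}$ she gains $1-f_{j+1}>0$ if $v_{j+1}$ challenges, and is otherwise unaffected.
\item On a spare list containing $v_j$ she keeps any win that she had. She gains $1$ if the list had failed although all the others named her.
\end{itemize}
Her payoff on every other list is unchanged. None of these changes is negative, so in equilibrium every event with a positive gain has probability zero. In particular,
\begin{align}
\Pr[P_j\cap C_{j+1}]&=0 &&(1\le j\le r),\label{eq:PC}\\
\Pr[C_{j-1}\cap P_j]&=0 &&(2\le j\le r).\label{eq:CP}
\end{align}
Also, almost surely no ring list fails. On $A$ neighbouring positions therefore announce the same name, and so all positions name one player $i$. A failing spare list would then give a positive gain to the position of player $i$ in that list. Hence
\begin{equation}\label{eq:nofail}
\Pr[A\text{ occurs and some list fails}]=0 .
\end{equation}

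\section{Bounds on equilibrium payoff with classical resources}\label{sec:classical}

Two further deviations complete the argument. We measure gains in units of $\pmin$, so that by Eq.~\eqref{eq:fines} the fine on $t_j$ has weight $w_j$. Challenging and folding have the same effect on spare lists, and only $t_j$ and $t_{j+1}$ matter when $v_j$ switches between them.

First let $v_j$ fold whenever told to challenge. Its owner saves the fine on $t_{j+1}$ if $v_{j+1}$ challenges, and forgoes the fine on $t_j$ if $v_{j-1}$ challenges. The case in which $v_{j-1}$ plays is excluded by Eq.~\eqref{eq:PC}. Thus
\begin{equation}
w_{j+1}\Pr[C_j\cap C_{j+1}]\le w_j\Pr[C_{j-1}\cap C_j]\qquad(1\le j\le r-1).
\end{equation}
Since $w_1=0$ and the other weights are positive, induction gives
\begin{equation}\label{eq:CC}
\Pr[C_j\cap C_{j+1}]=0\qquad(1\le j\le r-1).
\end{equation}

Next let $v_j$ challenge whenever told to fold. On $t_j$ its owner gains $1$ if $v_{j-1}$ plays and $f_j$ if $v_{j-1}$ challenges. On $t_{j+1}$ she loses $f_{j+1}$ if $v_{j+1}$ challenges. Writing $c_j=\Pr[C_j]$ and using $\pi(t_j)\ge\pmin$, we obtain
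\begin{equation}\label{eq:FC}
\Pr[P_{j-1}\cap F_j]+w_j\Pr[C_{j-1}\cap F_j]\le w_{j+1}c_{j+1}\qquad(1\le j\le r).
\end{equation}
For $2\le j\le r$, Eqs.~\eqref{eq:CP} and~\eqref{eq:CC} give $\Pr[C_{j-1}\cap F_j]=c_{j-1}$, so that $w_jc_{j-1}\le w_{j+1}c_{j+1}$. The case $j=r$ yields $c_{r-1}=0$, because $w_{r+1}=w_1=0$. The case $j=r-1$ yields $c_{r-2}\le2\delta$. The remaining cases yield $c_{j-1}\le c_{j+1}$. Therefore
\begin{equation}\label{eq:csmall}
c_j\le2\delta\qquad(1\le j\le r-1).
\end{equation}

The right-hand side of Eq.~\eqref{eq:FC} is now at most $\delta$ for every $j$. If some but not all positions play, there is a $j$ such that $v_{j-1}$ plays and $v_j$ does not, and by Eq.~\eqref{eq:PC} the position $v_j$ almost surely folds. Hence
\begin{equation}\label{eq:partial}
\Pr[\text{some but not all positions play}]\le r\delta .
\end{equation}
When no position plays, the spare lists pay nothing, and $t_j$ pays only if $v_j$ challenges. It follows that
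\begin{equation}\label{eq:master}
W\le\Pr[A]+r\delta+\sum_{j=1}^r\pi(t_j)\,c_j\le\Pr[A]+\pmin+(r+2)\delta .
\end{equation}
Property (C) and Eq.~\eqref{eq:nofail} give $\Pr[A]=0$. Choosing $\delta<\varepsilon/(r+2)$ proves point (1).

The result does not depend on the tie between playing and challenging in the quantum equilibrium. Replace the middle entry of the first row of Eq.~\eqref{eq:table} by $(\kappa,1-\kappa)$, with $\kappa>0$ rational. Against the quantum strategy, challenging and folding are then both strictly worse than following it. The conditions for a local equilibrium are closed and the distributions on tables form a compact set, so any limit point of local equilibria as $\kappa\to0$ obeys Eq.~\eqref{eq:master} with $\Pr[A]=0$. The bound $\pmin+\varepsilon$ thus persists for all sufficiently small $\kappa$.

The equilibrium arguments use only a ring and a test, so they also apply to the eight equally likely lists of Ref.~\cite{Hill2010}. Take
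\begin{align*}
(v_0,\dots,v_7)&=(Z_1,Z_2,X_1,X_2,Z_3,Z_4,X_3,X_4),\\
(t_1,\dots,t_8)&=(ZZXZ,\,XZXX,\,XXZX,\,ZXZZ,\,XZZZ,\,XXXZ,\,ZXXX,\,ZZZX).
\end{align*}
The test requires labels $\pm1$ whose product is $-1$ on lists with one $X$ and $+1$ on lists with one $Z$. Properties (Q) and (C) are proved in Ref.~\cite{Hill2010}. With the state and measurements used there, each player again receives $\frac14$. In every local equilibrium the average payoff is at most $\frac1{32}+\frac52\delta$, and by point (3) the constant $\frac1{32}$ is optimal for prize games on these lists. This variant has no spare lists, so the table in which all positions challenge has $W=1$, though it is not an equilibrium.

\section{Strategy using a single qubit}\label{sec:qubit}

We now prove point (2), including the case $n=k=2$. As in Ref.~\cite{Wang2026}, one player holds the classical description of a state held by another, who is rewarded for guessing something about it. Let $\pi$ be uniform. Call the owner of $v_0$ and $v_2$ Alice, and the owner of $v_1$ Bob.

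The test uses the four BB84 states~\cite{Bennett1984}. The labels are $z\in\{0,1\}$ at $v_0$, $x\in\{+,-\}$ at $v_2$, and $\lambda\in\{0,1,+,-\}$ at $v_1$. The list $t_1$ rejects when $\ket\lambda\perp\ket z$, the list $t_2$ rejects when $\ket\lambda\perp\ket x$, and nothing else is rejected. Bob holds a uniformly random $\lambda$. Alice holds $\ket\lambda$ and measures $Z$ at $v_0$ or $X$ at $v_2$. This establishes (Q).

Property (C) does not hold, and in its place we give $v_0=v_r$ four further answers, the \emph{bets} $(z,x)$. This position then has $2n+6\le4n+2$ answers. A bet is scored as a challenge, with two exceptions. On $t_r$, if $v_{r-1}$ plays, the payoffs are $(\frac78,\frac18)$. On $t_1$, if $v_1$ plays with $\lambda\in\{z,x\}$, Alice receives $1$. The game is still a prize game.

The strategy in which everyone plays remains an equilibrium. In view of Section~\ref{sec:nash}, only bets need to be considered. Condition on the shared name, and let $E$ be the element of Alice's POVM at $v_0$ that leads to the bet $(z,x)$. Her qubit is maximally mixed, so she makes this bet with probability $\frac12\Tr E$, at an expected cost of $\frac7{16}\Tr E$ on $t_r$. Her expected return on the equally likely list $t_1$ is
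\begin{equation}
\tfrac14\Tr\bigl[E\,(\ketbra z+\ketbra x)\bigr]\le\tfrac14\Bigl(1+\tfrac1{\sqrt2}\Bigr)\Tr E\le\tfrac7{16}\Tr E .
\end{equation}
No bet is profitable.

Now take a correlated equilibrium, and include bets in the event $C_r$. None of the deviations used in Sections~\ref{sec:lhv} and~\ref{sec:classical} starts from or leads to a bet, since the switch from challenging to folding was not used at $v_r$. For the other positions, a bet differs from a challenge only in paying $\frac78$ to a playing $v_{r-1}$. That position still gains strictly by challenging, which pays $1-\delta>\frac78$. Equations~\eqref{eq:PC}--\eqref{eq:master} therefore continue to hold.

Alice has one more deviation, because she knows her whole row. Whenever it tells her to play $z$ at $v_0$ and $x$ at $v_2$, she can bet $(z,x)$ at $v_0$ instead. This never costs her anything on a spare list or on $t_1$, and costs at most $\frac78$ on $t_r$. On $A$, Eq.~\eqref{eq:nofail} shows that almost surely $\ket\lambda$ is orthogonal to neither $\ket z$ nor $\ket x$. Then $\lambda\in\{z,x\}$ and she gains $1$ on $t_1$. Outside $A$ she deviates only on the event in Eq.~\eqref{eq:partial}. The equilibrium condition thus implies
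\begin{equation}
\tfrac18\Pr[A]\le\tfrac78\,r\delta .
\end{equation}
By Eq.~\eqref{eq:master}, $W\le k^{-n}+(8r+2)\delta$, which proves point (2).

\section{Prizes of variable size}\label{sec:variable}

For point (4a) we alter only the list $t_r$. In the middle column of Eq.~\eqref{eq:table}, replace $(1-\delta,\delta)$ by $(\delta,\delta)$ and $(1,0)$ by $(2\delta,0)$. In the game with bets, also replace $(\frac78,\frac18)$ by $(0,\frac18)$. The payoffs of $v_r$ are unchanged, and the quantum equilibria are unaffected. When $v_r$ challenges or bets, $v_{r-1}$ still gains strictly by moving from playing to challenging, and still gains exactly $\delta$ by moving from challenging to folding. All our bounds on probabilities therefore remain valid. The list $t_r$ now pays at most $2\delta$ when no position plays, so the term $\pmin$ disappears from Eq.~\eqref{eq:master}. Both games have $W\le(8r+2)\delta$ for their respective classes of equilibria.

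Point (4b) needs a different game. Alice and Bob receive independent uniform questions $x,y\in\{0,1\}$ and give answers $a,b\in\{0,1\}$. Fix $0<\eta<\frac14$. With constants $M>0$ and $1<\tau<2$ to be chosen below, set
\begin{equation}
G=-\eta^2-(1-b)+2M(-1)^{x+y}\,b,\qquad H=2a-\tau .
\end{equation}
Let $L$ be an upper bound on $|G|$ and $|H|$. The payoffs are
\begin{equation}
u_A=\frac{(1-2\eta)\,b+\eta\,(1+aG/L)}{2},\qquad
u_B=\frac{(1-2\eta)\,a+\eta\,(1+bH/L)}{2},
\end{equation}
and both lie in $[0,\frac12]$. Against rows $(b_0,b_1)$ and $(a_0,a_1)$, respectively, the gains to Alice and Bob from answering $1$ in place of $0$ are $\eta/(2L)$ times
\begin{equation}
g_x=-\eta^2-\tfrac12(2-b_0-b_1)+(-1)^xM(b_0-b_1),\qquad h=a_0+a_1-\tau .
\end{equation}

We always have $g_0+g_1<0$, so Alice's row $(1,1)$ is strictly worse than $(0,0)$ and never occurs in a correlated equilibrium. Against her other rows $h<0$, so Bob uses $(0,0)$. Against that row $g_0,g_1<0$, so Alice uses $(0,0)$ too. The correlated equilibrium is unique and has $W=\eta$.

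In the quantum strategy Bob holds a classical row, which he follows, and Alice holds a qubit. With $\ket{\phi_\pm}=(\sqrt3\,\ket0\pm\ket1)/2$, the resource is
\[
\begin{array}{l|cccc}
\text{Bob's row} & (1,1) & (0,0) & (1,0) & (0,1)\\
\text{Alice's qubit} & \ket0 & \ket1 & \ket{\phi_+} & \ket{\phi_-}\\
\text{probability} & 1-\eta-2\eta^2 & \eta & \eta^2 & \eta^2
\end{array}
\]
Let $E_x$ be Alice's POVM element for answering $1$ to question $x$. Up to a positive factor and an additive constant, her payoff is $\sum_x\Tr(K_xE_x)$, where $K_x$ is the sum of her four density operators weighted by their probabilities and by $g_x$. If $\sigma$ is her average state, which is diagonal, then
\begin{align}
K_x&=-\operatorname{diag}(d_0,d_1)+(-1)^x\,\tfrac{\sqrt3}{2}M\eta^2\,X,\\
\operatorname{diag}(d_0,d_1)&=\eta^2\sigma+\eta\,\ketbra1+\eta^2\operatorname{diag}\bigl(\tfrac34,\tfrac14\bigr).
\end{align}
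Here $0<d_0<2\eta^2<\eta<d_1$. Choose $M$ so that $\frac{\sqrt3}2M\eta^2=2\sqrt{d_0d_1}$. Then $\det K_x=-3d_0d_1<0$, so $K_x$ has exactly one positive eigenvalue. Its eigenvector is
\begin{equation}
\cos\theta\,\ket0+(-1)^x\sin\theta\,\ket1,\qquad\tan2\theta=\frac{4\sqrt{d_0d_1}}{d_1-d_0},\quad 0<\theta<\frac\pi4 .
\end{equation}
Taking $E_x$ to be the projector onto this vector is a best response for Alice.

For Bob, note that $E_0+E_1=I+(\cos2\theta)Z$, and choose $\tau=1+\frac12\cos2\theta$. Conditioned on his row, the mean of $h$ is $\frac12\cos2\theta>0$ for $(1,1)$, is $-\frac32\cos2\theta<0$ for $(0,0)$, and is $0$ for the other two rows. Following his row is a best response in each case, so the strategy is a Nash equilibrium.

Each player answers $1$ with probability at least $(1-\eta-2\eta^2)\cos^2\theta$. As $\eta\to0$ we have $d_0/d_1\to0$ and hence $\theta\to0$. Both quantum payoffs therefore tend to $\frac12$ while the classical total $\eta$ tends to $0$. This proves point (4b).

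\section{Conclusion}

By placing a pseudo-telepathy test on a ring of challenges, we have obtained games in which a quantum equilibrium wins the prize on every question list, while classical equilibria win it barely more often than the rarest list is asked. No prize game can force the best classical equilibrium below that level. With uniform questions the optimal ratio is $k^n$, a factor of $k$ beyond the bound for cooperative games with a perfect quantum strategy. When the size of the prize may vary, the ratio is unbounded even with two players, two questions and two answers, although the best classical equilibrium payoff can never be made exactly zero.

Reference~\cite{Hill2010} suggested that uncertainty about whether a round is cooperative or competitive might be needed for entanglement to help. In our winner-take-all games no round ever pays two players, so no counterpart of the anti-minority game is required. As in the minority game itself, the players do retain a common interest in there being a winner. This is unavoidable, since $W$ cannot depend on the resources if the total payoff is constant.

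Our bounds concern exact equilibria, and the incentives that enforce them become small as $\varepsilon\to0$. We have not determined the best separation for approximate equilibria of a given tolerance, whether $\varepsilon$ can be removed from points (1) and (2), or whether point (1) extends to $n=k=2$.

\end{document}
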